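\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\tth}{\tilde\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{\sigma_{\min}}

\title{Depth Can Replace Width in Deep Residual Networks:\\ Global Convergence at Sublinear and Polylogarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for deep residual networks (ResNets) ask for layers that are wide compared with the sample size $n$. For the ResNet of depth $H$ with smooth activation, Gaussian initialization and quadratic loss, the best condition in the literature is a width linear in $n$. We go below it with the same network, initialization and algorithm. Suppose that the samples are independent, the inputs are sub-Gaussian in dimension $d$, and the smallest eigenvalue of the limiting kernel is bounded below. The labels should have comparable sizes, but each may depend on its input in any way. Then width $\widetilde O((1+n/d+n/H)^2)$ suffices for linear convergence to zero loss. For odd activations, width $\widetilde O((1+n/d)(1+n/d+n/H))$ suffices. In particular, when $n=O(d)$, polylogarithmic width is enough at depth $n$, and a tanh ResNet of any depth $H\le n$ needs only $\widetilde O(n)$ neurons in total. A second theorem treats deterministic inputs and arbitrary labels.
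\end{abstract}

\section{Introduction}

Gradient descent drives the training loss of deep networks to zero even on random labels \cite{zhang}, although the loss is not convex. Skip connections \cite{he} allow it to do so at very large depth. Most explanations of this behavior need wide layers, and the main quantitative question is how the width $m$ must grow with the sample size $n$.

The first guarantees for ResNets required a width polynomial in $n$ and in the depth $H$ \cite{allen,du}. For smooth activations, Li, Luo and Yip \cite{li} obtained a cubic dependence on $n$. For one hidden layer and generic inputs in dimension $d\le n$, Oymak and Soltanolkotabi \cite{os2} obtained $m\gtrsim n^2/d$. The work closest to ours is that of Gulcu \cite{gulcu}. His Theorem 6.1 states that $m=\Omega(n)$ suffices for a sufficiently deep ResNet with branch scaling $1/H$, with $\widetilde O(n^2)$ iterations. Linear width was later obtained for feedforward networks with suitable initializations \cite{nm,nguyen}, and for gradient flow on ResNets with weight-tied initialization and small labels \cite{marion}. A recent analysis of Langevin dynamics \cite{tsipory} needs at least quadratic width.

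The results below linear width that we know of concern other settings. Bombari, Amani and Mondelli \cite{bombari} reach width $\widetilde O(\sqrt n)$ by duplicating neurons and inflating the output layer. Chatterjee \cite{chatterjee} allows constant width for linearly independent inputs and a special initialization. Dana, Pillaud-Vivien and Bach \cite{dana} reach logarithmic width for gradient flow on shallow ReLU networks when $d\gtrsim n^2$. Ji and Telgarsky \cite{ji} use the logistic loss and a margin condition. Chizat \cite{chizat} identifies the product of depth and hidden width as the effective width of a ResNet, in an approximation theorem for a fixed number of steps. Table~\ref{tab} collects the conditions for the quadratic loss.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Paper & Network & Initialization & Inputs & Width\\ \hline
\cite{du} & ResNet, smooth & Gaussian & general & $\mathrm{poly}(n,H)$\\ \hline
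\cite{os2} & shallow, smooth & Gaussian & random & $n^2/d$\\ \hline
\cite{gulcu} & ResNet, smooth & Gaussian & general & $n$\\ \hline
\cite{marion} & ResNet, smooth & weight-tied & random & $n$\\ \hline
\cite{bombari} & feedforward, smooth & duplicated, inflated & random & $\sqrt n$\\ \hline
\cite{dana} & shallow, ReLU & random & $d\gtrsim n^2$ & $1$\\ \hline
This paper & ResNet, smooth & Gaussian & random & $(1+\frac nd+\frac nH)^2$\\ \hline
This paper & ResNet, smooth and odd & Gaussian & random & $(1+\frac nd)(1+\frac nd+\frac nH)$\\ \hline
\end{tabular}
\caption{Width conditions for the quadratic loss, up to logarithms and powers of the kernel eigenvalue.}
\label{tab}
\end{table}

We keep the network, the initialization and the output scale of \cite{gulcu}, and we train all weight matrices with one constant step size. For independent samples with labels of comparable size, Theorem~\ref{main} gives the following.
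\begin{enumerate}[i.]
\item The required width is sublinear once $d$ and $H$ exceed $n^{1/2+\varepsilon}$. It is polylogarithmic once they are of order $n$.
\item For odd activations and $n=O(d)$, it is $\widetilde O(1+n/H)$ at every depth. The linear requirement thus moves from each layer to the whole network.
\item The number of iterations is $\widetilde O(1+n/d+n/H)$.
\end{enumerate}
Some restriction on the labels is unavoidable below linear width, as we show in Section~\ref{sec:main}. For bounded depth, or for $n\ge d^2$, our bounds do not improve on linear width.

The proof compares gradient descent with runs from which one sample has been removed. We take this device from nonconvex statistical estimation \cite{ma}. Stability under weak convexity has been used for generalization bounds in \cite{rk,tt}, and the control of the Hessian through the largest backpropagated entry is due to \cite{lzb}. The additional step here is to keep that entry small along the trajectory, which we do by combining stability with the symmetry between neurons and Gaussian isoperimetry.

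Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:jac} and~\ref{sec:misfit} bound the Jacobian and the initial misfit. Section~\ref{sec:var} follows these quantities during training, and Section~\ref{sec:main} states the main results.

\section{Problem Setup}\label{sec:setup}

We minimize $\mathcal L(\theta)=\frac12\sum_{i=1}^n(f(x_i,\theta)-y_i)^2$. The inputs $x_i\in\R^d$ are unit vectors and form the rows of $X$, and $y\ne0$. We write $f_i(\theta)=f(x_i,\theta)$ and $e(\theta)=f(\theta)-y$, and $J(\theta)$ is the Jacobian of $f=(f_1,\dots,f_n)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or of a full parameter tuple, and the operator norm of a matrix. The entrywise product is $\odot$.

\subsection{ResNet model}

Superscripts denote layers. For $\theta=(W^1,\dots,W^H)$, with $W^1\in\R^{m\times d}$ and $W^h\in\R^{m\times m}$ for $h\ge2$, let
\begin{equation}\label{model}
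x^1=\sqrt{\frac{c_\phi}m}\,\phi(W^1x),\qquad x^h=x^{h-1}+\tau\phi(W^hx^{h-1}),\qquad f(x,\theta)=a^Tx^H,\qquad \tau=\frac{c_{\rm res}}{H\sqrt m}.
\end{equation}
Here $H\ge1$, $0<c_{\rm res}\le1$, $|\phi'|\le B$, $|\phi''|\le M$, and $c_\phi=1/\E[\phi(g)^2]$ for $g\sim\mathcal N(0,1)$. The width $m$ is even. The vector $a$ is fixed, with $m/2$ entries equal to $\|y\|/\sqrt n$ and $m/2$ equal to $-\|y\|/\sqrt n$. The entries of $\theta_0$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the data, and
\begin{equation}\label{gd}
\theta_{t+1}=\theta_t-\frac{\eta n}{\|y\|^2}\nabla\mathcal L(\theta_t).
\end{equation}
Dividing $a$ and $y$ by $\|y\|/\sqrt n$ does not change the iterates. In all proofs we therefore take $a\in\{\pm1\}^m$ and $\|y\|=\sqrt n$, so that the step size is $\eta$.

As in \cite{os2,gulcu}, $\lambda(X)$ is the smallest eigenvalue of
\[
\Sigma(X)=\E_{w\sim\mathcal N(0,I_d)}\big[\phi'(Xw)\phi'(Xw)^T\big]\odot XX^T.
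\]
Fix deterministic numbers $\lambda,\delta,\eta\in(0,1]$ and $K,Y,\kappa\ge1$. We call the data \emph{admissible} if
\begin{equation}\label{adm}
\lambda(X)\ge\lambda,\qquad 0<\sqrt n\,\|y\|_\infty\le Y\|y\|,\qquad \|X\|^2\le8K^2\kappa.
\end{equation}
Put
\[
\ell=\log\frac{2nmH}{\delta\eta\lambda},\qquad \alpha=\sqrt{\frac{c_\phi\lambda}{32}},\qquad
\Lambda=\begin{cases}\kappa&\text{if $\phi$ is odd,}\\ \kappa+n/H&\text{otherwise.}\end{cases}
\]
All constants depend only on $\phi$ and $K$. The constants $C,c>0$ may change between lines, and the constant $C_0$ in the width conditions is chosen last. \emph{With high probability} means outside an event of probability at most $\delta/500$.

Our model of random data is the following.

\medskip\noindent\textbf{Assumption (S).} The pairs $(x_i,y_i)$, before the labels are rescaled, are independent. Moreover, $\E\exp(d\ip{x_i}{v}^2/K^2)\le2$ for every $i$ and every unit vector $v$.

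\medskip
The uniform distributions on the sphere and on the normalized hypercube satisfy this moment condition with an absolute $K$. Nothing is assumed about how $y_i$ depends on $x_i$.

\subsection{Global convergence overview}

The standard argument bounds $\smin(J)$ from below on a Euclidean ball whose radius is of order $\sqrt n$. This ball is too large when $m\ll n$. For softplus, subtracting $s x_j^T$ from every row of $W^1$ nearly switches off the first layer on $x_j$ when $s$ is large, and it moves the parameters by only $s\sqrt m$. We use instead the norm
\[
N(U)=\max_i\|U^1x_i\|+\frac{\|U\|}{\sqrt H}\le2\|U\|,\qquad U=(U^1,\dots,U^H),
\]
and the convex sets $\D(s)=\{\theta:N(\theta-\theta_0)\le s\}$. Up to logarithms and powers of $\lambda$, the Jacobian is nondegenerate on $\D(\sqrt{m/\kappa})$. We will show that the iterates stay in $\D(\sqrt{Y^2+n/d+n/H})$, up to the same factors.

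\subsection{Meta convergence lemma and probabilistic tools}

The first lemma is a one-step form of the argument in \cite{os1}.

\begin{lemma}\label{descent}
Let $e=e(\theta)$, $\theta^+=\theta-\eta J(\theta)^Te$ and $\smin(J(\theta))\ge\alpha$. Suppose that every $\tth$ on the segment $[\theta,\theta^+]$ satisfies $\eta\|J(\tth)\|^2\le\frac12$ and $\eta\|(J(\tth)-J(\theta))^Te\|\le\frac12\|\tth-\theta\|$. Then
\begin{equation}\label{step}
\|e(\theta^+)\|^2\le(1-\eta\alpha^2)\|e\|^2,\qquad \frac\alpha2\|\theta^+-\theta\|\le\|e\|-\|e(\theta^+)\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $p=J(\theta)^Te$, and let $\bar J$ be the average of $J$ over the segment. Then $e(\theta^+)=e-\eta\bar Jp$ and $\|\bar J^Te-p\|\le\|p\|/4$. Expanding the square gives $\|e(\theta^+)\|^2\le\|e\|^2-\eta\|p\|^2$. Both claims follow from $\|p\|\ge\alpha\|e\|$.
\end{proof}

Besides elementary sub-Gaussian estimates \cite{vershynin} and the Gaussian Poincar\'e inequality, we use two published results.
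\begin{itemize}
\item \emph{Matrix Chernoff bound} \cite{tropp}. Let $A$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $s$. Then $\lambda_{\min}(A)\ge\frac12\lambda_{\min}(\E A)$ with probability at least $1-n\exp(-\lambda_{\min}(\E A)/(8s))$. Also, $\Pp(\|A\|\ge t)\le n2^{-t/s}$ for $t\ge6\|\E A\|$.
\item \emph{Gaussian isoperimetry} \cite{ledoux}. If a set has standard Gaussian measure at least $\frac12$, then the points at distance at least $s$ from it have measure at most $\exp(-s^2/2)$.
\end{itemize}

\begin{lemma}\label{data}
Under (S), $\|X\|^2\le8K^2(1+n/d)$ with probability at least $1-\exp(-n)$. With high probability, the submatrices $X_I$ with rows in $I$ satisfy
\begin{equation}\label{restricted}
\|X_I\|^2\le C(1+|I|\ell/d)\quad\text{for all }I\subseteq\{1,\dots,n\}.
\end{equation}
For every fixed matrix $A$ and $s>0$, we have $\Pp(\|Ax_j\|^2>K^2s\|A\|_F^2/d)\le2\exp(-s)$.
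\end{lemma}
\begin{proof}
For a unit vector $v$, Markov's inequality gives $\Pp(\|X_Iv\|^2>K^2s/d)\le2^{|I|}\exp(-s)$. A $\frac14$-net of the sphere then gives $\Pp(\|X_I\|^2>2K^2s/d)\le9^d2^{|I|}\exp(-s)$. Take $s=4(n+d)$ for the first claim. For the second, take $s=3d+C|I|\ell$ and sum over nonempty $I$. Finally, Jensen's inequality over the rows of $A$ gives $\E\exp(d\|Ax_j\|^2/(K^2\|A\|_F^2))\le2$.
\end{proof}

\section{Jacobian Analysis of the ResNet}\label{sec:jac}

In this section and the next, the data are fixed and admissible, and
\begin{equation}\label{basicwidth}
m\ge C_0\,\ell^2\lambda^{-2}\kappa(1+n/H).
\end{equation}
For an input $x=x^0=x_i$, whose index we often omit, define
\begin{gather*}
z^h=W^hx^{h-1},\qquad D^h=\operatorname{diag}\phi'(z^h),\\
\Phi^{k,h}=(I+\tau D^kW^k)\cdots(I+\tau D^{h+1}W^{h+1}),\qquad \Phi^{h,h}=I,\\
b^h=(\Phi^{H,h})^Ta,\qquad b_*(\theta)=\max_{i,h}\|b_i^h(\theta)\|_\infty\ge1.
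\end{gather*}
The gradient of $f_i$ in $W^1$ is $g_ix_i^T$, where $g_i=\sqrt{c_\phi/m}\,D_i^1b_i^1$. Let $J_1$ be the block of $J$ with these rows, so that $\smin(J)\ge\smin(J_1)$.

Each of the inequalities
\begin{equation}\label{initnorm}
\|W_0^h\|\le3\sqrt m\quad(h\ge2),\qquad \|W_0^1x_i\|\le2\sqrt m
\end{equation}
fails with probability at most $\exp(-m/2)$. When they all hold, every $\theta\in\D(\sqrt m)$ satisfies
\begin{equation}\label{apriori}
\frac1H\sum_{h\ge2}\|W^h\|^2\le20m,\qquad \|\Phi^{k,h}\|\le C,\qquad \|x^h\|\le C,\qquad \|b^h\|\le C\sqrt m.
\end{equation}
Indeed, the first bound follows from $\|\theta-\theta_0\|^2\le mH$. It gives $\prod_{h\ge2}(1+\tau B\|W^h\|)\le C$. The others follow from this, from $\|x^1\|\le C$, and from $\|x^h\|\le(1+\tau B\|W^h\|)\|x^{h-1}\|+|\phi(0)|/H$.

\subsection{Lower bound}

\begin{lemma}\label{init}
With high probability, \eqref{initnorm} holds and the following are true at $\theta_0$:
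\begin{enumerate}[(a)]
\item $b_*(\theta_0)\le C\sqrt\ell$;
\item for all inputs $x_i$ and all $1\le h<k$, the entries of $W^k\Phi^{k-1,h}$ are at most $C\sqrt\ell$ in absolute value;
\item $\smin(J_1(\theta_0))\ge2\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ be a vector determined by $W^1,\dots,W^h$, and let $q^k=\Phi^{k,h}q$. If $w_r^k$ are the rows of $W^k$, then
\[
\ip{b^h-a}{q}=\sum_{k>h}\tau\sum_{r=1}^m a_r\,\phi'(\ip{w_r^k}{x^{k-1}})\ip{w_r^k}{q^{k-1}}.
\]
Multiply the $k$-th term by the indicator that $\|W^l\|\le3\sqrt m$ for all $2\le l<k$. This changes nothing on \eqref{initnorm}. Condition on the first $k-1$ layers. When the indicator is one, the variables multiplying the $a_r$ are i.i.d.\ and have sub-Gaussian norm at most $C\|q\|$. Their common mean cancels because $\sum_ra_r=0$. The terms are therefore martingale differences with variance proxy $C\tau^2m\|q\|^2\le C\|q\|^2/H^2$. Hence
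\begin{equation}\label{mart}
|\ip{b^h-a}{q}|\le C\sqrt{\ell/H}\,\|q\|
\end{equation}
holds simultaneously for any prescribed family of $\exp(O(\ell))$ choices of input, layer and $q$, with the required probability. Coordinate vectors give (a). Given the earlier layers, each entry in (b) is a centered Gaussian with variance at most $\|\Phi^{k-1,h}\|^2$, so a union bound gives (b).

For (c), let $J_\circ$ be $J_1$ with every $b_i^1$ replaced by $a$. The matrix $J_\circ J_\circ^T$ has mean $c_\phi\Sigma(X)$. It is a sum of $m$ independent positive semidefinite matrices of norm at most $C\kappa/m$. By the matrix Chernoff bound, $J_\circ J_\circ^T\succeq\frac12c_\phi\lambda I$. The $(i,j)$ entry of $(J_1-J_\circ)J_\circ^T$ is
\[
\frac{c_\phi}m\ip{b_i^1-a}{D_i^1D_j^1a}\ip{x_i}{x_j}.
\]
By \eqref{mart}, its absolute value is at most $C\sqrt{\ell/(mH)}\,|\ip{x_i}{x_j}|$. Since $\|XX^T\|_F^2\le Cn\kappa$, condition \eqref{basicwidth} gives $\|(J_1-J_\circ)J_\circ^T\|\le c_\phi\lambda/4$. For a unit vector $v$ we obtain $\ip{J_1^Tv}{J_\circ^Tv}\ge\frac12\|J_\circ^Tv\|^2$. Thus $\|J_1^Tv\|\ge\frac12\|J_\circ^Tv\|\ge2\alpha$.
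\end{proof}

\subsection{Upper bound}

Assume \eqref{initnorm}, and let $\theta$ and $\tth=\theta+U$ belong to $\D(\sqrt m)$. A tilde marks a quantity evaluated at $\tth$. The effect of $U$ on the input $x_i$ is measured by
\begin{equation}\label{Delta}
\Delta_i(U;\theta)=\Big(\|U^1x_i\|^2+\frac1H\sum_{h\ge2}\|U^hx_i^{h-1}\|^2\Big)^{1/2}\le C\Big(\|U^1x_i\|+\frac{\|U\|}{\sqrt H}\Big).
\end{equation}
For $h\ge2$ we have $\tilde z^h-z^h=U^hx^{h-1}+\tilde W^h(\tilde x^{h-1}-x^{h-1})$, and so
\[
\|\tilde x^h-x^h\|\le(1+\tau B\|\tilde W^h\|)\|\tilde x^{h-1}-x^{h-1}\|+\tau B\|U^hx^{h-1}\|.
\]
Iterating, and using \eqref{apriori} and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{forward}
m\max_{h\ge1}\|\tilde x_i^h-x_i^h\|^2+\frac1H\sum_{h\ge2}\|\tilde z_i^h-z_i^h\|^2\le C\Delta_i(U;\theta)^2,\qquad |f_i(\tth)-f_i(\theta)|\le C\Delta_i(U;\theta).
\end{equation}
Let $\xi^h$ and $\psi^h$ be the derivatives of $x^h$ and $z^h$ in a parameter direction $Z$. For $h\ge2$ they obey $\psi^h=Z^hx^{h-1}+W^h\xi^{h-1}$ and $\xi^h=\xi^{h-1}+\tau D^h\psi^h$. The same iteration gives
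\begin{equation}\label{tangent}
m\max_{h\ge1}\|\xi_i^h\|^2+\frac1H\sum_{h\ge2}\|\psi_i^h\|^2\le C\Delta_i(Z;\theta)^2,\qquad |\ip{\nabla f_i(\theta)}{Z}|\le C\Delta_i(Z;\theta).
\end{equation}
Let $X^h(\theta)$ be the matrix with rows $x_i^h$.

\begin{lemma}\label{upper}
With high probability, every $\theta\in\D(\sqrt m)$ and every $U$ satisfy
\begin{equation}\label{upperbd}
\max_h\|X^h(\theta)\|^2\le CH\Lambda,\qquad \sum_i\Delta_i(U;\theta)^2\le C\Lambda\|U\|^2,\qquad \|J(\theta)\|^2\le C\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
At any given $\theta$, the first bound implies the second, and the second implies the third by \eqref{tangent}. If $\phi$ is not odd, the first bound is immediate from $\|X^h\|_F^2\le Cn$.

Let $\phi$ be odd. Fix a matrix $A$ with $n$ rows of norm at most $C$, and let $v_r=\phi(Aw_r)$ for independent standard Gaussian vectors $w_1,\dots,w_m$. Then $\E v_r=0$, so the Poincar\'e inequality gives $\E v_rv_r^T\preceq B^2\|A\|^2I$. Gaussian tails give $\max_r\|v_r\|^2\le Cn\ell$. Apply the matrix Chernoff bound to the matrices $v_rv_r^T\mathbf 1\{\|v_r\|^2\le Cn\ell\}$. This yields
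\[
\|[v_1\cdots v_m]\|\le C\big(\sqrt m\,\|A\|+\ell\sqrt n\big)
\]
outside an event of total probability $\delta/(1000H)$. Use this at each layer of $\theta_0$, conditionally on the earlier layers. We get $\|X^1\|\le C(\|X\|+\ell\sqrt{n/m})$ and
\[
\|X^h\|\le(1+C/H)\|X^{h-1}\|+(C/H)\,\ell\sqrt{n/m}.
\]
Since $n\ell^2/m\le H$, this proves \eqref{upperbd} at $\theta_0$. For other $\theta$, inequality \eqref{forward} gives $\|X^h(\theta)-X^h(\theta_0)\|_F^2\le C\Lambda\|\theta-\theta_0\|^2/m\le CH\Lambda$.
\end{proof}

\subsection{Lipschitzness}

The next estimates involve $b_*$ at only one of the two points. This will let us compare a controlled trajectory with an uncontrolled one.

\begin{lemma}\label{lip}
Assume \eqref{initnorm} and \eqref{upperbd}. For $\theta$ and $\tth=\theta+U$ in $\D(\sqrt m)$,
\begin{equation}\label{lip1}
\|\tilde g_i-g_i\|\le\frac{Cb_*(\theta)N(U)}{\sqrt m},\qquad \|J(\tth)-J(\theta)\|\le Cb_*(\theta)\sqrt{\frac\Lambda m}\,\|U\|.
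\end{equation}
If \eqref{restricted} also holds, then for every $v\in\R^n$,
\begin{equation}\label{lip2}
\|(J(\tth)-J(\theta))^Tv\|\le\frac{Cb_*(\theta)}{\sqrt m}\Big(\|v\|_\infty+\frac{\ell\sqrt n}d\|v\|+\sqrt{\frac\Lambda H}\,\|v\|\Big)\|U\|.
\end{equation}
\end{lemma}
\begin{proof}
Fix a direction $Z$, and write $\Delta_i=\Delta_i(U;\theta)$ and $\tilde\Delta_i=\Delta_i(Z;\tth)$. Subtracting the recursions for the derivatives gives
\begin{align*}
\tilde\xi^h-\xi^h&=(I+\tau D^hW^h)(\tilde\xi^{h-1}-\xi^{h-1})+\tau p^h,\\
p^h&=(\tilde D^h-D^h)\tilde\psi^h+D^hZ^h(\tilde x^{h-1}-x^{h-1})+D^hU^h\tilde\xi^{h-1}.
\end{align*}
Therefore
\[
\ip{\nabla f_i(\tth)-\nabla f_i(\theta)}{Z}=\sqrt{\frac{c_\phi}m}\ip{b^1}{(\tilde D^1-D^1)Z^1x_i}+\tau\sum_{h\ge2}\ip{b^h}{p^h}.
\]
For the terms containing $\tilde D^h-D^h$, use $|\ip{b^h}{(\tilde D^h-D^h)q}|\le Mb_*(\theta)\|\tilde z^h-z^h\|\|q\|$. For the others, use $\|b^h\|\le C\sqrt m$. By \eqref{forward}, \eqref{tangent} and Cauchy--Schwarz in $h$,
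\begin{equation}\label{bilinear}
|\ip{\nabla f_i(\tth)-\nabla f_i(\theta)}{Z}|\le\frac C{\sqrt m}\Big(b_*(\theta)\Delta_i\tilde\Delta_i+\frac{\Delta_i\|Z\|+\tilde\Delta_i\|U\|}{\sqrt H}\Big).
\end{equation}
The choice $Z=(qx_i^T,0,\dots,0)$ gives the first part of \eqref{lip1}. Squaring \eqref{bilinear} and summing over $i$ gives the second, by \eqref{upperbd} and $\Delta_i\le C\|U\|$.

For \eqref{lip2}, let $I_s=\{i:|v_i|>s\}$. By \eqref{restricted},
\[
\Big\|\sum_i|v_i|x_ix_i^T\Big\|\le\int_0^{\|v\|_\infty}\|X_{I_s}\|^2\,ds\le C\Big(\|v\|_\infty+\frac{\ell\|v\|_1}d\Big).
\]
Also, $\sum_i|v_i|\|U^hx_i^{h-1}\|^2\le C\|v\|\|X^{h-1}\|\|U^h\|_F^2$. If $V$ denotes the parenthesis in \eqref{lip2}, it follows that
\[
\sum_i|v_i|\Delta_i^2\le CV\|U\|^2,\qquad \frac1{\sqrt H}\sum_i|v_i|\Delta_i\le CV\|U\|.
\]
The same bounds hold for $\tilde\Delta_i$ with $Z$ in place of $U$. Now sum \eqref{bilinear} with weights $|v_i|$ and apply Cauchy--Schwarz.
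\end{proof}

\section{Upper Bound for the Initial Misfit}\label{sec:misfit}

\begin{lemma}\label{misfit}
With high probability, $\|f(\theta_0)\|_\infty\le C\sqrt\ell$.
\end{lemma}
\begin{proof}
We have
\[
f_i(\theta_0)=\sqrt{\frac{c_\phi}m}\sum_ra_r\phi(\ip{w_r^1}{x_i})+\sum_{h\ge2}\tau\sum_ra_r\phi(\ip{w_r^h}{x_i^{h-1}}).
\]
Stop the second sum when $\|x_i^{h-1}\|$ exceeds the constant in \eqref{apriori}, which does not happen on \eqref{initnorm}. As in Lemma~\ref{init}, each layer contributes a conditionally centered sub-Gaussian term. The variance proxy is $C$ for the first layer and $C/H^2$ for each later one. A union bound over $i$ finishes the proof.
\end{proof}

We fix a deterministic bound $E=C\sqrt{n\ell}$ for $\|e(\theta_0)\|$, and we put $R=2E/\alpha$. Enlarging $E$, we may assume $R\ge2$. As long as \eqref{step} holds, the path of gradient descent has length at most $R$.

\section{Variation Analysis Along the Trajectory}\label{sec:var}

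Let $\rho=c_0\sqrt{\lambda m/(\kappa\ell)}$ for a small constant $c_0\le1$. Any vectors $q_i$ satisfy $\|\sum_iv_iq_ix_i^T\|_F\le\|X\|\|v\|\max_i\|q_i\|$. On the events of Lemmas~\ref{init} and~\ref{upper}, inequality \eqref{lip1} with base point $\theta_0$ therefore gives
\begin{equation}\label{nondeg}
\|X\|\max_i\|g_i(\theta)-g_i(\theta_0)\|\le\frac\alpha2\quad\text{and}\quad\smin(J(\theta))\ge\alpha\qquad\text{for }\theta\in\D(\rho).
\end{equation}
It remains to keep the iterates in $\D(\rho)$. For the rest of this section we assume (S), take $\kappa=1+n/d$, and assume
\begin{equation}\label{width}
m\ge C_0\,\ell^7\lambda^{-4}\Lambda\Gamma,\qquad \eta\le\frac c\Lambda,\qquad\text{where }\ \Gamma=Y^2+\frac nd+\frac nH.
\end{equation}
This implies \eqref{basicwidth}, and it gives $\eta\|J\|^2\le\frac12$ on $\D(\rho)$. In particular, a gradient step from $\theta\in\D(\rho)$ has length at most $\|e(\theta)\|/(2\alpha)$.

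Set $T=\lceil2(\eta\alpha^2)^{-1}\log R\rceil$, and fix $S=C\ell/\lambda$ with $S\ge\max(1,\eta T)$. Note that $\log(RT)\le C\ell$. Define
\[
\nu=\sqrt{\frac\ell d}+\frac1{\sqrt H},\qquad \omega_0=Y+\sqrt\ell+\nu R,\qquad \omega=C_1\sqrt S\,\omega_0.
\]
We call $\theta$ \emph{regular} if
\[
\theta\in\D(\omega),\qquad \|e(\theta)\|\le E,\qquad b_*(\theta)\le C_*\ell.
\]
The constants $C_1\ge2$ and $C_*$ are fixed in the proofs of Lemmas~\ref{loo} and~\ref{closing}, independently of $C_0$. In the next paragraph, $C$ may depend on them.

We have $\omega\le C\ell^{3/2}\lambda^{-1}\sqrt\Gamma$. On the events of Sections~\ref{sec:jac} and~\ref{sec:misfit}, a regular $\theta$ satisfies $\|e(\theta)\|_\infty\le C\omega$ by \eqref{forward}. If \eqref{restricted} holds too, Lemma~\ref{lip} gives, for every $\tth=\theta+U\in\D(\rho)$,
\begin{equation}\label{local}
\|(J(\tth)-J(\theta))^Te(\theta)\|\le\epsilon\|U\|,\qquad \|J(\tth)-J(\theta)\|\le L\|U\|,
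\end{equation}
where $\epsilon=C\ell^{5/2}\lambda^{-1}\sqrt{\Lambda\Gamma/m}$ and $L=C\ell\sqrt{\Lambda/m}$. For large $C_0$, condition \eqref{width} ensures
\begin{equation}\label{small}
3\omega\le\rho,\qquad \epsilon\le1/S,\qquad 8L^2\omega^2\le1/S,\qquad C_*\ell\,\omega\le\sqrt m.
\end{equation}

We now introduce the leave-one-out runs. Let $y_{-j}$ be $y$ without its $j$-th entry. Let $y^{[j]}=\sqrt n\,y_{-j}/\|y_{-j}\|$, or zero if $y_{-j}=0$. Let $\theta_t^{[j]}$ be gradient descent with step $\eta$, started at $\theta_0$, on the inputs other than $x_j$ with labels $y^{[j]}$. The vector $y^{[j]}$ does not depend on the rescaling of $y$, so this run is independent of $x_j$. By Lemma~\ref{data} and a union bound, with high probability
\begin{equation}\label{fresh}
\big\|(\theta_t^{[j]}-\theta_0)^1x_j\big\|\le C\sqrt{\ell/d}\;\big\|\theta_t^{[j]}-\theta_0\big\|\qquad\text{for all $j$ and all $t\le T$}.
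\end{equation}
Let $\Omega$ be the event that the data are admissible and that \eqref{restricted}, \eqref{fresh} and the conclusions of Lemmas~\ref{init}, \ref{upper} and~\ref{misfit} hold. Then
\begin{equation}\label{Omega}
\Pp(\{\text{the data are admissible}\}\setminus\Omega)\le\delta/100.
\end{equation}
The next three lemmas are deterministic statements on $\Omega$.

\begin{lemma}[Stability]\label{stable}
Let $t<T$, and let $\theta_0,\dots,\theta_t$ be regular. Consider any sequence
\[
\tth_{k+1}=\tth_k-\eta J(\tth_k)^T\big(e(\tth_k)-\zeta_k\big),
\]
and put $\chi=5\|\tth_0-\theta_0\|+8\sqrt S\max_{k\le t}\|\zeta_k\|$. If $\chi\le\omega$, then $\|\tth_k-\theta_k\|\le\chi$ for all $k\le t+1$.
\end{lemma}
\begin{proof}
Let $U_k=\tth_k-\theta_k$. Suppose inductively that $\|U_0\|,\dots,\|U_k\|\le\omega$, where $k\le t$. Then $\tth_k\in\D(3\omega)$. Put $\tilde J=J(\tth_k)$ and $p=\tilde JU_k$. By \eqref{local},
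\[
e(\tth_k)-e(\theta_k)-\zeta_k=p+w\qquad\text{with}\qquad\|w\|\le2L\|U_k\|^2+\|\zeta_k\|.
\]
Moreover, $U_{k+1}=U_k-\eta\tilde J^T(p+w)-\eta(\tilde J-J(\theta_k))^Te(\theta_k)$. Since $\eta\|\tilde J\|^2\le1$,
\[
\|U_k-\eta\tilde J^T(p+w)\|^2\le\|U_k\|^2-2\eta\ip p{p+w}+\eta\|p+w\|^2\le\|U_k\|^2+\eta\|w\|^2.
\]
Using \eqref{local} and \eqref{small}, we obtain
\[
\|U_{k+1}\|^2\le(1+\eta/S)^3\big(\|U_k\|^2+2\eta\|\zeta_k\|^2\big).
\]
As $\eta T\le S$, iteration gives $\|U_{k+1}\|^2\le\exp(3)(\|U_0\|^2+2S\max_{l\le t}\|\zeta_l\|^2)\le\chi^2$.
\end{proof}

\begin{lemma}[Displacement on each input]\label{loo}
Let $t<T$, and let $\theta_0,\dots,\theta_t$ be regular. Then $\theta_{t+1}\in\D(\omega)$, and \eqref{step} holds for the steps from $\theta_0,\dots,\theta_t$.
\end{lemma}
\begin{proof}
By \eqref{nondeg} and \eqref{local}, Lemma~\ref{descent} applies to each step from a regular point to a point of $\D(\rho)$. This covers the first $t$ steps. The next step has length at most $R$, so $\|\theta_k-\theta_0\|\le2R$ for $k\le t+1$. It remains to show $\theta_{t+1}\in\D(\omega)$.

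The sequence $\theta_k^{[j]}$ has the form in Lemma~\ref{stable}. The $j$-th entry of $\zeta_k$ is $f_j(\theta_k^{[j]})-y_j$, and the other entries form $y^{[j]}-y_{-j}$. The latter vector has norm at most $\sqrt n-\|y_{-j}\|\le Y$.

Suppose that $k\le t$ and $\|\theta_k^{[j]}-\theta_k\|\le\min(R,\omega)$. Then $\theta_k^{[j]}\in\D(3\omega)$ and $\|\theta_k^{[j]}-\theta_0\|\le3R$. Lemma~\ref{misfit}, together with \eqref{Delta}, \eqref{forward} and \eqref{fresh}, gives
\[
\|\zeta_k\|\le2Y+C\sqrt\ell+C\nu R\le C_2\omega_0,
\]
where $C_2$ does not depend on $C_1$ or $C_*$. Put $\chi_0=8C_2\sqrt S\omega_0$, and take $C_1\ge32C_2$.

If $\chi_0>R$, then $N(\theta_{t+1}-\theta_0)\le4R\le\omega$. Otherwise $\chi_0\le\min(R,\omega)$. Induction on $k$ with Lemma~\ref{stable} then gives $\|\theta_k^{[j]}-\theta_k\|\le\chi_0$ for all $j$ and all $k\le t+1$. Using \eqref{fresh} once more,
\[
N(\theta_{t+1}-\theta_0)\le\chi_0+3CR\sqrt{\ell/d}+2R/\sqrt H\le\omega
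\]
for a sufficiently large $C_1$.
\end{proof}

To continue the induction we must bound $b_*$. A deterministic argument controls most backpropagated entries, and does so on a whole neighborhood.

\begin{lemma}[Most backpropagated entries are small]\label{most}
Let $\theta\in\D(\omega)$ and $1\le u\le\omega$. For each $i$ and $h$, all but at most $m/10$ indices $r$ satisfy
\[
\sup_{\|\tth-\theta\|\le u}\big|[b_i^h(\tth)]_r\big|\le C_3u\Big(\sqrt\ell+\frac{u\,b_*(\theta)\,\omega}{\sqrt m}\Big).
\]
The constant $C_3$ does not depend on $C_1$ or $C_*$.
\end{lemma}
\begin{proof}
All points involved lie in $\D(3\omega)\subseteq\D(\sqrt m)$. For $\tth=\theta+U$, telescoping gives
\begin{equation}\label{telescope}
\tilde\Phi^{l,h}-\Phi^{l,h}=\tau\sum_{k=h+1}^l\tilde\Phi^{l,k}\big[\tilde D^kU^k+(\tilde D^k-D^k)W^k\big]\Phi^{k-1,h}.
\end{equation}
Let $v_r^k$ be the $r$-th column of $W^k\Phi^{k-1,h}$ at $\theta$, and let $v_{r,0}^k$ be the same column at $\theta_0$. Take $l=H$ and multiply by $a^T$. By \eqref{apriori}, \eqref{forward} and Cauchy--Schwarz,
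\begin{equation}\label{entry}
\big|[\tilde b^h-b^h]_r\big|\le C\|U\|\Big[1+\Big(\frac1{mH}\sum_{k>h}\|\tilde b^k\odot v_r^k\|^2\Big)^{1/2}\Big].
\end{equation}
Exchange the roles of the two points and use $\|b^k\odot\tilde v_r^k\|\le Cb_*(\theta)\|\tilde W^k\|$. This gives the rough bound $b_*(\tth)\le Cu\,b_*(\theta)$ whenever $\|U\|\le u$.

Next apply \eqref{telescope} to the pair $(\theta_0,\theta)$. We find
\[
\|\Phi^{l,h}(\theta)-\Phi^{l,h}(\theta_0)\|_F\le C\tau\sum_{k\ge2}\Big(\|W^k-W_0^k\|_F+\sqrt m\,\|z^k(\theta)-z^k(\theta_0)\|\Big)\le C\omega.
\]
Since $\|W_0^k\|\le3\sqrt m$ and $\|\theta-\theta_0\|^2\le H\omega^2$, it follows that
\[
\sum_r\frac1H\sum_{k>h}\|v_r^k-v_{r,0}^k\|^2\le Cm\omega^2.
\]
Also $\|b^h\|^2\le Cm$. By Markov's inequality, all but $m/10$ indices $r$ satisfy both
\[
|[b^h]_r|\le C\qquad\text{and}\qquad\frac1H\sum_{k>h}\|v_r^k-v_{r,0}^k\|^2\le C\omega^2.
\]
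These indices do not depend on $\tth$. Finally, Lemma~\ref{init}(b) and the rough bound give
\[
\|\tilde b^k\odot v_r^k\|\le\|\tilde b^k\|\|v_{r,0}^k\|_\infty+b_*(\tth)\|v_r^k-v_{r,0}^k\|\le C\sqrt{m\ell}+Cu\,b_*(\theta)\|v_r^k-v_{r,0}^k\|.
\]
Substitution in \eqref{entry} proves the claim.
\end{proof}

Symmetry and isoperimetry now upgrade most entries to all entries.

\begin{lemma}\label{closing}
The probability that the data are admissible and that \eqref{step} fails at some step is at most $\delta$.
\end{lemma}
\begin{proof}
By \eqref{Omega} and Markov's inequality, the admissible data sets with $\Pp(\Omega\mid X,y)<0.9$ have total probability at most $\delta/10$. Fix any other admissible data set. We view $\Omega$ as a set of initializations, and we denote their Gaussian measure by $\gamma$.

Extend $\theta_s$ to real $s\in[0,T]$ by linear interpolation, and consider the grid of spacing $1/\lceil R\rceil$. Choose $u=C_4\sqrt\ell$, with $C_4\ge6$, so that
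\begin{equation}\label{uchoice}
nmH\lceil R\rceil T\exp(-u^2/72)\le\delta/10.
\end{equation}
Take $C_1\ge C_4$, so that $u\le\omega$. Take $C_*\ge C_3(C_4+C_4^2)$ and also larger than the constant in Lemma~\ref{init}(a). For a grid point $s$, let
\[
\mathcal G_s=\{\theta_0\in\Omega:\ b_*(\theta_{s'})\le C_*\ell\text{ at every grid point }s'\le s\}.
\]
Then $\mathcal G_0=\Omega$. Let $s<T$, and let $s^+$ be the next grid point. We claim that
\begin{equation}\label{claim}
\gamma(\mathcal G_s)\ge0.8\quad\Longrightarrow\quad\gamma(\mathcal G_s\setminus\mathcal G_{s^+})\le nmH\exp(-u^2/72).
\end{equation}

Put $t=\lfloor s\rfloor$ and let $\theta_0\in\mathcal G_s$. Repeated use of Lemma~\ref{loo} shows that $\theta_0,\dots,\theta_t$ are regular and that $\theta_{t+1}\in\D(\omega)$. Hence $\theta_s\in\D(\omega)$ and $\|\theta_{s^+}-\theta_s\|\le1$. Fix $i$ and $h$, and define
\[
\mathcal A_r=\Big\{\theta_0\in\mathcal G_s:\ \sup_{\|\tth-\theta_s\|\le u}\big|[b_i^h(\tth)]_r\big|\le C_*\ell\Big\}.
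\]
By Lemma~\ref{most} and the last inequality in \eqref{small}, each point of $\mathcal G_s$ lies outside at most $m/10$ of these sets.

Let $\Pi$ be a permutation matrix with $\Pi a=a$. The orthogonal map $W^1\mapsto\Pi W^1$, $W^h\mapsto\Pi W^h\Pi^T$ $(h\ge2)$ preserves $\gamma$ and the network output. It therefore commutes with gradient descent, including the leave-one-out runs. It sends $b_i^h$ to $\Pi b_i^h$ and preserves every condition defining $\mathcal G_s$. Consequently, $\gamma(\mathcal G_s\setminus\mathcal A_r)$ is the same for the $m/2$ indices with a given sign of $a_r$. These measures sum to at most $m/10$, so each is at most $1/5$. Thus $\gamma(\mathcal A_r)\ge\frac12$ for every $r$.

By isoperimetry, every initialization $\tth_0$ outside a set of measure $\exp(-u^2/72)$ is within $u/6$ of some $\theta_0\in\mathcal A_r$. Apply Lemma~\ref{stable} with $\zeta_k=0$ to the two trajectories. It gives $\|\tth_{s^+}-\theta_s\|\le5u/6+1\le u$. The definition of $\mathcal A_r$ then yields $|[b_i^h(\tth_{s^+})]_r|\le C_*\ell$. A union bound over $i,h,r$ proves \eqref{claim}.

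By \eqref{uchoice} and induction, $\gamma(\Omega\setminus\mathcal G_T)\le\delta/10$. On $\mathcal G_T$, the first $T$ steps satisfy \eqref{step}, so $\|e(\theta_T)\|\le E/R=\alpha/2$.

It remains to treat later times. Suppose \eqref{step} holds for all steps before some $k\ge T$. Then $\|\theta_k-\theta_T\|\le1$, and the next step has length at most $\frac14$. That step stays in $\D(\omega+4)\subseteq\D(\rho)$. Use \eqref{lip1} with the trivial bound $b_*\le C\sqrt m$. Along the step we get
\[
\eta\|(J(\tth)-J(\theta_k))^Te(\theta_k)\|\le C\eta\alpha\sqrt\Lambda\,\|\tth-\theta_k\|\le\tfrac12\|\tth-\theta_k\|.
\]
So Lemma~\ref{descent} applies again, and \eqref{step} holds at every step. The total failure probability is at most $\delta/10+\delta/100+\delta/10$.
\end{proof}

\section{Main Results and Future Work}\label{sec:main}

We state the results in the original scale of the labels. Recall that $\ell=\log(2nmH/(\delta\eta\lambda))$.

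\begin{theorem}[Independent samples]\label{main}
Let $|\phi'|\le B$ and $|\phi''|\le M$, and let the data satisfy (S) with unit-norm inputs. There are constants $C_0,c>0$, depending only on $\phi$ and $K$, with the following property. Fix $\lambda,\delta\in(0,1]$ and $Y\ge1$, and put
\[
\Lambda=1+\frac nd\quad\text{if $\phi$ is odd},\qquad \Lambda=1+\frac nd+\frac nH\quad\text{otherwise}.
\]
Train the ResNet \eqref{model} of any depth $H\ge1$ by \eqref{gd}, from i.i.d.\ $\mathcal N(0,1)$ weights, with $0<\eta\le c/\Lambda$. Suppose that
\begin{equation}\label{mainwidth}
m\ge\frac{C_0\,\ell^7}{\lambda^4}\,\Lambda\Big(Y^2+\frac nd+\frac nH\Big).
\end{equation}
Then, with probability at least
\[
\Pp\big(\lambda(X)\ge\lambda\ \text{ and }\ 0<\sqrt n\,\|y\|_\infty\le Y\|y\|\big)-\delta-\exp(-n),
\]
the following hold for all $t\ge0$:
\begin{gather}
\|f(\theta_t)-y\|^2\le\Big(1-\frac{\eta c_\phi\lambda}{32}\Big)^t\|f(\theta_0)-y\|^2,\label{rate}\\
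\sqrt{\frac{c_\phi\lambda}{128\,n}}\;\|y\|\sum_{k<t}\|\theta_{k+1}-\theta_k\|+\|f(\theta_t)-y\|\le\|f(\theta_0)-y\|.\label{path}
\end{gather}
In particular, $\theta_t$ converges to a point of zero loss.
\end{theorem}
\begin{proof}
By Lemma~\ref{data}, the last condition in \eqref{adm}, with $\kappa=1+n/d$, fails with probability at most $\exp(-n)$. Apply Lemma~\ref{closing}, iterate \eqref{step}, and undo the rescaling of the labels.
\end{proof}

With $\eta=c/\Lambda$, the misfit falls by a factor $\varepsilon$ in $O(\Lambda\lambda^{-1}\log(1/\varepsilon))$ iterations. In the range where \eqref{mainwidth} can be sublinear, the eigenvalue condition holds automatically.

\begin{corollary}
Assume (S), $d\ge16$ and $n\le d^2$. Let $\phi$ be as above and not affine, and let $y_i\in\{\pm1\}$. There are constants $\lambda,C,c>0$, depending only on $\phi$ and $K$, for which the following is true. If $\eta\le c/\Lambda$ and
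\[
m\ge C\ell^7\Lambda(1+n/d+n/H),
\]
then \eqref{rate} and \eqref{path} hold with probability at least $1-\delta-\exp(-n)-n^2\exp(-\sqrt d/K^2)$.
\end{corollary}
\begin{proof}
We use the Hermite argument of \cite{os2,nm}. If $\beta_k$ are the coefficients of $\phi'$ in the orthonormal Hermite basis, then $\Sigma(X)=\sum_k\beta_k^2(XX^T)^{\odot(k+1)}$. A bounded nonconstant function is not a polynomial, so $\beta_k\ne0$ for some $k\ge8$. By (S), we have $\max_{i\ne j}|\ip{x_i}{x_j}|\le d^{-1/4}$ outside an event of probability $n^2\exp(-\sqrt d/K^2)$. Gershgorin's theorem then gives $\lambda(X)\ge\beta_k^2(1-nd^{-9/4})\ge\beta_k^2/2$. Apply Theorem~\ref{main} with $Y=1$.
\end{proof}

Bounded i.i.d.\ labels with second moment bounded below also have $Y=O(1)$, by Hoeffding's inequality. Theorem~\ref{main} thus covers any bounded target function with bounded noise under this condition.

Independence can be dropped at the price of a coherence term.

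\begin{theorem}[Arbitrary inputs and labels]\label{det}
Let $|\phi'|\le B$ and $|\phi''|\le M$. Fix unit-norm inputs with $\lambda(X)\ge\lambda$, where $\lambda\in(0,1]$, and any $y\ne0$. Put
\[
Y=\frac{\sqrt n\,\|y\|_\infty}{\|y\|},\qquad \mu^2=\max_j\sum_{i\ne j}\ip{x_i}{x_j}^2,\qquad \Gamma'=Y^2+n\min(\mu^2,1)+\frac nH.
\]
There are $C_0,c>0$, depending only on $\phi$, such that the following holds for every $H\ge1$. If $\eta\sqrt\ell\le c/n$ and $m\ge C_0\ell^2\lambda^{-5}\|X\|^2\Gamma'$, then \eqref{rate} and \eqref{path} hold for all $t$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Take $K=1$ and $\kappa=\|X\|^2$. Then \eqref{basicwidth} holds and $\Lambda\le2n$. We work on the events of Lemmas~\ref{init}, \ref{upper} and~\ref{misfit}, and we prove $\theta_t\in\D(\rho/2)$ by induction.

Suppose this holds up to time $t$. Each step from these iterates has length at most $C\eta\sqrt\Lambda E\le1$, so it stays in $\D(\rho)$. By \eqref{nondeg}, and by \eqref{lip1} with $b_*\le C\sqrt m$, Lemma~\ref{descent} applies to all these steps. Their total length is at most $R$, and $\eta\sum_{k\le t}\|e(\theta_k)\|\le2E/\alpha^2$.

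Let $\bar g_j$ be the average of $g_j$ over the step from $\theta_k$. Since $\|g_j(\theta_0)\|\ge2\alpha$, inequality \eqref{nondeg} gives $\alpha^2\le\ip{\bar g_j}{g_j(\theta_k)}\le C$. The first layer changes by $-\eta\sum_ie_i(\theta_k)g_i(\theta_k)x_i^T$, and \eqref{tangent} bounds the effect of the other layers. Hence
\[
|e_j(\theta_{k+1})|\le(1-\eta\alpha^2)|e_j(\theta_k)|+C\eta\mu\|e(\theta_k)\|+\frac{C\|\theta_{k+1}-\theta_k\|}{\sqrt H}.
\]
Summing gives $\alpha^2\eta\sum_{k\le t}|e_j(\theta_k)|\le Y+C(\sqrt\ell+\mu E/\alpha^2+R/\sqrt H)$. Therefore
\[
\|(W_{t+1}^1-W_0^1)x_j\|\le C\eta\sum_{k\le t}\big(|e_j(\theta_k)|+\mu\|e(\theta_k)\|\big)\le\frac{C\sqrt\ell}{\lambda^2}\Big(Y+\mu\sqrt n+\sqrt{\frac nH}\Big).
\]
The left side is also at most $R$, which we use when $\mu>1$. In both cases $N(\theta_{t+1}-\theta_0)\le C\lambda^{-2}\sqrt{\ell\,\Gamma'}\le\rho/2$. Thus \eqref{step} holds at every step.
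\end{proof}

For inputs with $\mu^2=O(1/n)$ and $\lambda$ bounded below, Theorem~\ref{det} gives width $\widetilde O(Y^2+n/H)$ for every activation in the class, including softplus.

The term $Y^2$ cannot be removed from either theorem. For $\phi=\tanh$, definition \eqref{model} gives $|f(x,\theta)|\le(\sqrt{c_\phi}+1)\sqrt{m/n}\,\|y\|$ at every depth and for every $\theta$. Zero loss therefore requires
\[
m\ge\frac{n\|y\|_\infty^2}{(\sqrt{c_\phi}+1)^2\|y\|^2}.
\]
For $y=(1,0,\dots,0)$ this is linear in $n$, so no sublinear condition can cover all labels and all smooth activations. The factor multiplying $n$ in \cite[Theorem 6.1]{gulcu} tends to zero as $c_{\rm res}\to0$ and $d\to\infty$. The same example, with orthonormal inputs, shows that the statement there cannot hold in this limit. Our proofs do not use that theorem.

The following questions remain open.
\begin{enumerate}[i.]
\item Can the factor $\Lambda$ in \eqref{mainwidth} be removed? This would give width $\widetilde O(Y^2+n/d+n/H)$. We do not claim that the powers of $\ell$ and $\lambda$ are optimal either.
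\item Does sublinear width suffice for this network at bounded depth $H\ge2$?
\item Do the bounds extend to ReLU and to stochastic gradient descent?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.
\bibitem{he} K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. CVPR, 2016.
\bibitem{allen} Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{du} S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
\bibitem{li} Y. Li, T. Luo and N. K. Yip. Towards an understanding of residual networks using neural tangent hierarchy (NTH). CSIAM Trans. Appl. Math. 3(4), 2022.
\bibitem{os2} S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
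\bibitem{gulcu} T. C. Gulcu. Stronger convergence results for deep residual networks: network width scales linearly with training data size. arXiv:1911.04351.
\bibitem{nm} Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
\bibitem{nguyen} Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.
\bibitem{marion} P. Marion, Y.-H. Wu, M. Sander and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. ICLR, 2024.
\bibitem{tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\bibitem{bombari} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
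\bibitem{chatterjee} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462.
\bibitem{dana} L. Dana, L. Pillaud-Vivien and F. Bach. Convergence of shallow ReLU networks on weakly interacting data. NeurIPS, 2025.
\bibitem{ji} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{chizat} L. Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167.
\bibitem{ma} C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. Found. Comput. Math. 20, 2020.
\bibitem{rk} D. Richards and I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS, 2021.
\bibitem{tt} H. Taheri and C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. arXiv:2302.09235.
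\bibitem{lzb} C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
\bibitem{os1} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\end{thebibliography}

\end{document}
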